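# Proving Higher-Order Invariance with a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic correction makes natural gradient less sensitive to the parameterization of a model. Song, Song and Ermon (2018) express this as a convergence theorem: the corrected update and its faster variant both stay within $\mathcal O(h^2)$ of the Riemannian Euler method, where $h$ is the step size. In this paper, we give a short proof that treats both updates with one stability estimate. The faster variant applies essentially the ordinary correction one step late, and the cost of this delay telescopes. The proof uses no derivatives of the geodesic flow with respect to initial data, and it closes a gap in the original argument. We also prove the accompanying corollary, first-order convergence to the exact solution, whenever it is true. This includes all autonomous equations covered by the theorem, but an example shows that continuity in time alone is not enough.

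## 1 Introduction

The same probabilistic model can be written in many coordinate systems, and the progress of an optimizer often depends on which one is used. Natural gradient (Amari, 1998) removes this dependence in continuous time. A finite step brings it back, because a straight line in one coordinate system is curved in another. Stepping along geodesics, as in the Riemannian Euler method (Bielecki, 2002), avoids the problem, but geodesics are rarely available in closed form.

Song et al. (2018) proposed two computable substitutes. *Geodesic correction* follows the quadratic Taylor polynomial of the geodesic. *Faster geodesic correction* evaluates the quadratic term on the previous displacement, which saves one linear solve. Their main result, Theorem 1, says that both trajectories approach the Riemannian Euler trajectory in second order. Its proof bounds five derivatives of the geodesic flow, expands the faster update to fourth order in $h$, and solves a separate error recursion for each method.

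In this paper, we prove the theorem by *adding up the local errors before taking norms*. This classical device (Spijker, 1971; Skeel, 1976) reduces the problem to one Taylor remainder along a single geodesic and one shift of a summation index. We obtain both second-order bounds under weaker hypotheses than the original ones. The original statement ends with a corollary on first-order convergence to the exact solution. That corollary is false for some vector fields that are merely continuous in time, so we prove it under a necessary and sufficient condition, which is automatic for natural gradient.

## 2 Preliminaries

### 2.1 Geodesics and the Exponential Map

Let $\mathcal M$ be a smooth Riemannian manifold with a global coordinate, through which we identify it with an open set $\Omega\subseteq\mathbb R^d$. We fix any norm on $\mathbb R^d$ and measure pairs by $\|(x,v)\|=\max(\|x\|,\|v\|)$. Summing over repeated Greek indices, we write

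$$
A^\mu(x,v)=-\Gamma^\mu_{\alpha\beta}(x)\,v^\alpha v^\beta ,
$$

where $\Gamma^\mu_{\alpha\beta}$ is the Levi-Civita connection. The map $A$ is smooth on $\Omega\times\mathbb R^d$. A *geodesic* is a solution of

$$
\frac{\mathrm d}{\mathrm ds}(\gamma,\dot\gamma)=\big(\dot\gamma,\,A(\gamma,\dot\gamma)\big). \tag{1}
$$

The *exponential map* satisfies $\operatorname{Exp}(x,hv)=\gamma(h)$, where $(\gamma(0),\dot\gamma(0))=(x,v)$.

### 2.2 Initial Value Problems

Beyond calculus, we use only the following result (Hartman, 1964, Chapter II, Theorem 1.1).

**Picard–Lindelöf theorem.** *Let $G(s,y)$ be continuous on $[0,\tau]\times\{\|y-y_0\|\le r\}$ and uniformly Lipschitz in $y$. If $\|G\|\le K$ there and $K\tau\le r$, then $\dot y=G(s,y)$, $y(0)=y_0$ has a unique solution on $[0,\tau]$, and $\|y(s)-y_0\|\le Ks$.*

### 2.3 Revisiting Geodesic Correction

We study the ordinary differential equation (ODE)

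$$
\dot u=f(t,u),\qquad u(0)=a,\qquad 0\le t\le T, \tag{2}
$$

on the grid $t_k=kh$ with $h=T/n$. Natural gradient is the autonomous case $f^\mu=-\lambda g^{\mu\nu}\partial_\nu L$, with Fisher metric $g$, loss $L$ and a constant $\lambda>0$. The Riemannian Euler method, geodesic correction and faster geodesic correction start from $x'_0=x_0=\hat x_0=a$ and are given respectively by

$$
x'_{k+1}=\operatorname{Exp}\big(x'_k,\,hf(t_k,x'_k)\big), \tag{3}
$$

$$
x_{k+1}=x_k+hf(t_k,x_k)+\tfrac12h^2A\big(x_k,f(t_k,x_k)\big), \tag{4}
$$

$$
\hat x_{k+1}=\hat x_k+hf(t_k,\hat x_k)+\tfrac12h^2A(\hat x_k,\delta\hat x_k), \tag{5}
$$

where $\delta\hat x_k=(\hat x_k-\hat x_{k-1})/h$ for $k\ge1$. These are the rules in the formal statement of Song et al. (2018, Appendix A). That statement leaves $\delta\hat x_0$ unspecified. We allow any choice bounded independently of $h$, such as $0$ or $f(0,a)$.

## 3 Accumulated Residuals

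### 3.1 Geodesic Correction

We take the explicit rule (4) as the reference for both comparisons. Define

$$
P_j(x)=\big(x,f(t_j,x)\big),\qquad F_j(x)=f(t_j,x)+\tfrac12h\,A(P_j(x)), \tag{6}
$$

so that (4) reads $x_{j+1}=x_j+hF_j(x_j)$. The *accumulated residual* of a sequence $z=(z_0,\dots,z_n)$ is

$$
R_k(z)=z_k-a-h\sum_{j=0}^{k-1}F_j(z_j),\qquad R(z)=\max_{0\le k\le n}\|R_k(z)\|. \tag{7}
$$

It vanishes for the sequence $(x_k)$. Since $F_j$ is Lipschitz, $R(z)$ controls the distance from $z$ to $(x_k)$. We therefore never have to compare two different geodesics.

### 3.2 Faster Geodesic Correction

The vector $\delta\hat x_j$ need not be within $\mathcal O(h)$ of $f(t_j,\hat x_j)$, because $f$ may change by much more than $h$ between grid times. However, (5) shows that the *next* vector $\delta\hat x_{j+1}$ is that close. Up to $\mathcal O(h^3)$, the correction that belongs to step $j$ is thus applied at step $j+1$. In the accumulated residual, this delay leaves only two boundary terms, each of size $\mathcal O(h^2)$.

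### 3.3 Convergence Theorem

**Theorem 1 (Informal).** *Let $f$ be bounded and Lipschitz in $x$ on a closed coordinate ball that contains the iterates. Then, as $h\to0$,*

$$
\max_{k\le n}\|x'_k-x_k\|=\mathcal O(h^2)\qquad\text{and}\qquad\max_{k\le n}\|x'_k-\hat x_k\|=\mathcal O(h^2).
$$

*Proof.* Appendix A contains the precise statement and the complete argument. ∎

Song et al. also assume that $f$ is continuous and that $T\sup\|f\|$ is at most the radius of the ball. We need these two assumptions only when the exact solution enters.

## 4 Convergence to the Exact Solution

In this section, the *original hypotheses* are those of Theorem 1 in Appendix A together with the two assumptions just mentioned. Under them, the Picard–Lindelöf theorem gives a unique solution $u$ of (2) in the ball. Let

$$
\rho(h)=\max_{0\le k\le n}\Big\|\int_0^{t_k}\dot u(t)\,\mathrm dt-h\sum_{j=0}^{k-1}\dot u(t_j)\Big\|
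$$

be the error of the left Riemann sums of $\dot u$.

**Proposition 1.** *Under the original hypotheses, both corrected updates converge to $u$ uniformly on the grid, with error $\mathcal O(h+\rho(h))$. For either update, the error is $\mathcal O(h)$ if and only if $\rho(h)=\mathcal O(h)$. This condition holds when $f$ is uniformly Lipschitz in $t$, and in particular when $f$ is autonomous.*

*Proof.* See Appendix A. ∎

The corollary in Song et al. (2018) asserts first-order convergence with no such condition. The next result shows that one is required.

**Proposition 2.** *There is a problem satisfying the original hypotheses for which both corrected updates have error at least $\sqrt h$ at time $T$, for all $h=2^{-m}$ with $m\ge1$.*

*Proof.* See Appendix A. ∎

## 5 Related Work

The use of the geodesic equation to improve an optimization step goes back to work on nonlinear least squares (Transtrum et al., 2011), which Liu and Zhang (2026) extend to corrections of arbitrary order. In manifold optimization, maps that match the exponential map to second order are called second-order retractions (Absil et al., 2008). Our Taylor estimate along a geodesic is the standard calculation behind that notion.

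The updates (4) and (5) for natural gradient, and their convergence theorem, are due to Song et al. (2018). Theirs is the only earlier proof we know. Our argument dispenses with its use of smooth dependence of geodesics on initial data, its five derivative bounds, its fourth-order expansion and its second error recursion. It also avoids the appeal to Bielecki (2002) for the corollary.

The original proof also has a gap. The quadratic term of the faster update is expanded at step $k-1$, but it enters the error recursion at step $k$, and the difference is not estimated. This difference is $\mathcal O(h^3)$ when $f$ is Lipschitz in $t$, but not in general. For the metric $e^{2x}\mathrm dx^2$ and $f=1+\sqrt t$, it has order $h^{5/2}$ at $k=1$. The telescoping sum makes such an estimate unnecessary.

Our stability estimate is the usual discrete Gronwall argument. Bounding global errors from both sides by partial sums of local errors is an idea from Spijker (1971) and Skeel (1976). What we add is the observation that the delay in (5) telescopes in these sums. Cattaneo and Shigida (2025) approximate general optimizers with memory by memoryless ones, also to order $h^2$. Their theory assumes twice continuously differentiable updates, whereas $f$ here is only Lipschitz. Finally, the loss of order caused by rough time dependence is well known (Grüne and Kloeden, 2001; Kruse and Wu, 2017), and Proposition 2 is an instance built from a Weierstrass function.

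## 6 Conclusion

This paper makes the following contributions:

- We prove second-order invariance of both geodesic corrected updates from one stability estimate, one Taylor remainder and one telescoping sum.
- We show that these bounds need no regularity in time, which closes a gap in the original treatment of the faster update.
- We determine exactly when the two updates converge to the solution of the ODE in first order.

It would be interesting to know whether corrections of higher order can also be delayed without losing their order of invariance.

## A Proofs

**Theorem 1.** *Let $B=\{x:\|x-a\|\le X\}\subset\Omega$, and let $f:[0,T]\times B\to\mathbb R^d$ satisfy*

$$
\|f(t,x)\|\le M,\qquad\|f(t,x)-f(t,y)\|\le L_f\|x-y\|
$$

*for all $t\in[0,T]$ and $x,y\in B$. Suppose that the iterates (3), (4) and (5) lie in $B$ for $0\le k\le n$, and that $\delta\hat x_0$ is bounded independently of $h$. Then there is a constant $C$ such that, for all sufficiently small $h=T/n$ and all $0\le k\le n$,*

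$$
\|x'_k-x_k\|\le Ch^2\qquad\text{and}\qquad\|x'_k-\hat x_k\|\le Ch^2 .
$$

*Proof.* Increase $M$ if necessary so that $\|\delta\hat x_0\|\le M$. Choose $r>0$ so that the compact convex set

$$
S=\{(x,v):\|x-a\|\le X+r,\ \|v\|\le M+r\}
$$

lies in $\Omega\times\mathbb R^d$. Choose $K\ge M+r$ so that $A$ is bounded by $K$ and $K$-Lipschitz on $S$, and let $h\le r/K$. Each map $F_j$ in (6) is then Lipschitz on $B$ with constant $\Lambda=L_f+r(1+L_f)$.

**Stability.** Let $z_0,\dots,z_n\in B$. By (4) and (7),

$$
z_k-x_k=R_k(z)+h\sum_{j<k}\big[F_j(z_j)-F_j(x_j)\big]. \tag{8}
$$

Since $1+h\Lambda\sum_{j<k}(1+h\Lambda)^j=(1+h\Lambda)^k$, induction on $k$ gives

$$
\|z_k-x_k\|\le(1+h\Lambda)^kR(z)\le e^{\Lambda T}R(z). \tag{9}
$$

It remains to show that $R(x')$ and $R(\hat x)$ are $\mathcal O(h^2)$.

**Riemannian Euler method.** The ball of radius $r$ around $P_j(x'_j)$ lies in $S$, where the right side of (1) is Lipschitz and bounded by $K$. By Picard–Lindelöf, the solution $y=(\gamma,\dot\gamma)$ of (1) with $y(0)=P_j(x'_j)$ exists on $[0,h]$ and satisfies $\|y(s)-y(0)\|\le Ks\le r$. Taylor's formula for $x'_{j+1}=\gamma(h)$ gives

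$$
x'_{j+1}-x'_j-hF_j(x'_j)=\int_0^h(h-s)\big[A(y(s))-A(y(0))\big]\,\mathrm ds .
$$

The integral has norm at most $K^2h^3/6$. Summing over $j<k$, we get $R(x')\le\frac16K^2Th^2$.

**Faster geodesic correction.** Put $Y_j=(\hat x_j,\delta\hat x_j)$. Rule (5) can be written as

$$
Y_{j+1}-P_j(\hat x_j)=h\big(\delta\hat x_{j+1},\ \tfrac12A(Y_j)\big). \tag{10}
$$

If $Y_j\in S$, the second component of (10) gives $\|\delta\hat x_{j+1}\|\le M+hK/2\le M+r$, so $Y_{j+1}\in S$. As $Y_0\in S$, every $Y_j$ lies in $S$, and the right side of (10) has norm at most $Kh$. Now sum (5) and shift the index:

$$
\begin{aligned}
R_k(\hat x)&=\frac{h^2}{2}\sum_{j<k}\big[A(Y_j)-A(P_j(\hat x_j))\big]\\
&=\frac{h^2}{2}\big[A(Y_0)-A(Y_k)\big]+\frac{h^2}{2}\sum_{j<k}\big[A(Y_{j+1})-A(P_j(\hat x_j))\big].
\end{aligned}
$$

In the last line, the first bracket has norm at most $2K$, and each summand has norm at most $K^2h$. Hence $R(\hat x)\le(K+\frac12K^2T)h^2$.

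Applying (9) to $x'$ and $\hat x$ and using the triangle inequality proves both bounds, with $C=e^{\Lambda T}(K+\frac23K^2T)$. ∎

*Proof of Proposition 1.* Keep the constants above. Take $z_k=u(t_k)\in B$ and let $E=\max_k\|z_k-x_k\|$. By (6) and (7),

$$
R_k(z)=\int_0^{t_k}\dot u(t)\,\mathrm dt-h\sum_{j<k}\dot u(t_j)-\frac{h^2}{2}\sum_{j<k}A(P_j(z_j)),
$$

so $|R(z)-\rho(h)|\le KTh/2$. Equations (8) and (9) give

$$
\frac{R(z)}{1+\Lambda T}\le E\le e^{\Lambda T}R(z).
$$

Thus $E=\mathcal O(h+\rho(h))$, and $E=\mathcal O(h)$ if and only if $\rho(h)=\mathcal O(h)$. The same conclusions hold for $\hat x$, since $\max_k\|\hat x_k-x_k\|=\mathcal O(h^2)$ by Theorem 1. Finally,

$$
\rho(h)\le T\max_{|s-t|\le h}\|\dot u(s)-\dot u(t)\|,
$$

which tends to zero because $\dot u$ is uniformly continuous. If $f$ is $L'$-Lipschitz in $t$, then $\dot u(t)=f(t,u(t))$ is $(L'+L_fM)$-Lipschitz, so $\rho(h)=\mathcal O(h)$. ∎

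*Proof of Proposition 2.* Take the Euclidean line with $a=0$, $T=1$, $X=3$ and

$$
f(t,x)=\sum_{i=1}^\infty2^{-i/2}\cos(2\pi\,2^it).
$$

The series converges uniformly, so $f$ is continuous, with $|f|\le1+\sqrt2<3$ and $L_f=0$. Since $A=0$, all three methods compute left Riemann sums of $f$ and stay in $[-3,3]$. The original hypotheses therefore hold, and termwise integration gives $u(1)=0$.

Let $n=2^m$. The average of $\cos(2\pi\,2^ij/n)$ over $0\le j<n$ is $1$ for $i\ge m$ and $0$ for $i<m$. Hence

$$
x_n=\hat x_n=\sum_{i\ge m}2^{-i/2}\ge2^{-m/2}=\sqrt h ,
$$

as claimed. ∎
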